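# Learning to Forget Without Knowing the Noise Rate: Sharp Conditions for Exact Label Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Birrell and Ebrahimi showed that minimizing a loss over an $f$-divergence neighborhood of noisy data returns the true labels, provided that all inputs share one noise rate and the neighborhood size is matched to it exactly. We remove both requirements and determine all neighborhood sizes and convex divergence penalties that guarantee exact recovery. The answer is governed by a critical penalty strength, which we compute for cross-entropy with the KL divergence and with every $\alpha$-divergence, $\alpha>1$. In these cases one fixed objective recovers the true labels, and discards precisely the mislabeled data, under any instance-dependent noise that leaves the true label most likely. We also prove a fast finite-sample rate and find the exact exponent at which the error of the minibatch objective decays with the batch size.

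## 1 Introduction

A natural response to label noise is to let the learner reweight its training data and give up on the samples that it cannot fit. The ANTIDOTE method of Birrell and Ebrahimi [1] does this by minimizing the loss over an information-divergence neighborhood. Their main result [1, Theorem 3.1] states that the population version of this problem is solved only by the true labeling map.

That result needs the same noise rate $r$ at every input and one exact value of the neighborhood size, computed from $r$. It does not cover the divergence penalty used in their implementation, their adaptive choice of neighborhood, finite samples, or minibatches. We treat each of these. The penalty, which [1] introduces for practical and numerical reasons, turns out to make knowledge of $r$ unnecessary.

### 1.1 Relaxation-Optimization with a Divergence Penalty

For a data distribution $P$ and a loss $\mathcal L_\theta$, we study minimization over $\theta\in\Theta$ of

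$$
J(\theta;P):=\inf_{Q:\,D_f(Q\|P)\le\delta}\big\{E_Q[\mathcal L_\theta]+V(D_f(Q\|P))\big\}. \tag{1}
$$

Here $\delta\in(0,\infty]$, only $Q$ with finite divergence are admitted, and $V:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. The theorem of [1] concerns $V=0$, while its algorithm uses $V(s)=\kappa s$.

This paper makes the following contributions.

- Theorem 3.1 gives necessary and sufficient conditions on $(\delta,V)$ for exact recovery, for general divergences and losses and with input-dependent noise rates. It contains [1, Theorem 3.1].
- Theorem 3.2 computes the critical penalty strength and identifies the divergences for which it is positive.
- Theorem 3.3 gives an error of order $(\log n)/n$ from $n$ samples. The unpenalized problem can have error $n^{-1/2}$ even when $r$ is known.
- Theorem 3.4 shows that solving the inner problem separately on each minibatch costs an exponentially small error, and determines the exponent.

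## 2 Related Work

Min-min formulations include optimistic robust optimization [2], entropy-constrained reweighting [3] and Rockafellian relaxation [4, 5]. Chen et al. [5] use a total variation penalty, take the uniform distribution on the clean samples as their target, and describe the optimal weights for a fixed model. The closest work to ours is [1], which attributes its uniqueness theorem to the hard constraint. We show that a penalty alone suffices, up to a sharp threshold.

A second line of work designs per-sample losses that tolerate noise, such as symmetric losses [6] and asymmetric losses [7]. One case of (1) reduces to this setting. With KL, cross-entropy, $\delta=\infty$ and $V(s)=\kappa s$, the objective is the tilted risk $-\kappa\log E[h_\theta(X)_Y^{1/\kappa}]$ of [9]. This is a monotone function of the generalized cross-entropy risk [8] with exponent $1/\kappa$. In that case the transition at $\kappa=1$ is essentially contained in [6, 7], and excess risk bounds appear in [10]. In general (1) is not a function of a single per-sample risk, so those results do not apply. Our inequality (3) is a one-sided analogue of the symmetry condition of [6]. We reach it through the elementary half of the variational formula of Ben-Tal and Teboulle [11].

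Fast rates for empirical risk minimization under bounded noise, with lower bounds, are due to Massart and Nédélec [12]; see [14] for multiclass instance-dependent noise. Our finite-sample proof applies classical relative deviation bounds [13] to the sublevel sets of the loss. For min-max objectives, Levy et al. [15] bound the minibatch bias by inverse powers of the batch size.

## 3 Theoretical Results

We first fix notation, then treat the population, finite-sample and minibatch problems in turn. The proofs are in Appendix A.

### 3.1 Background on $f$-Divergences and Label Noise

Throughout, $f:[0,\infty)\to\mathbb R$ is continuous and strictly convex with $f(1)=0$. We set $D_f(Q\|P)=E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q\|P)=\infty$ otherwise. The main examples are $f_{\rm KL}(t)=t\log t$ and $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha>1$.

Let $\mathcal X$ be a measurable space and $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. Labels are identified with one-hot vectors in the simplex $\mathcal P(\mathcal Y)$. The loss $L:\mathcal P(\mathcal Y)\times\mathcal Y\to[0,\infty]$ satisfies $L(u,y)=0$ if and only if $u=y$. Cross-entropy (CE) is $L(u,y)=-\log u_y$. For classifiers $h_\theta:\mathcal X\to\mathcal P(\mathcal Y)$, we assume that $\mathcal L_\theta(x,y):=L(h_\theta(x),y)$ is measurable.

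An input $X\sim P_{\mathcal X}$ has true label $h_*(X)$ and receives the label $y$ with probability $\eta_y(X)$. In the notation of [1], $\eta_y(x)=T^x_{h_*(x),y}$. Write $P_*$ and $P_T$ for the clean and noisy joint distributions. The noise is *dominant* if

$$
\Gamma(x):=\eta_{h_*(x)}(x)-\max_{y\ne h_*(x)}\eta_y(x)>0\qquad P_{\mathcal X}\text{-a.s.}
$$

Let $G=\{(x,y):y=h_*(x)\}$, $a=P_T(G)$ and $r=1-a$. Thus $r$ is the *average* noise rate, and dominance forces $a>1/K$. The distribution $Q_*:=P_T(\cdot\mid G)$ forgets exactly the mislabeled data. It equals $P_*$ when the noise rate is constant.

For $a\in(0,1]$ define

$$
\begin{gathered}
\delta_*(a):=(1-a)f(0)+af(1/a),\qquad F(t):=\sup_{w\ge0}\{tw-f(w)+f(0)\},\\
\nu_a:=f'_+(1/a),\qquad b_a:=F(\nu_a),\qquad \Psi_a(s):=F(\nu_a-s)/b_a ,
\end{gathered}\tag{2}
$$

with $\Psi_a(\infty):=0$. The *critical penalty strength* $\kappa_*(a)$ is the supremum of all $\kappa>0$ such that

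$$
\sum_{y\in\mathcal Y}\Psi_a\big(L(u,y)/\kappa\big)\le1\qquad\text{for all }u\in\mathcal P(\mathcal Y), \tag{3}
$$

and is $0$ if there is no such $\kappa$. We omit the argument of $\delta_*$ and $\kappa_*$ when it is $P_T(G)$.

### 3.2 Exact Solution to the Penalized Problem

We say that *exact recovery* holds if both of the following are true.

- **(R1)** The minimizers of $J(\cdot;P_T)$ are precisely the $\theta$ with $h_\theta=h_*$ $P_{\mathcal X}$-a.s.
- **(R2)** For these $\theta$, the infimum in (1) is attained at $Q_*$ and nowhere else.

**Theorem 3.1.** *Fix $a\in(1/K,1)$ and consider the following conditions.*

1. *$\delta\ge\delta_*$.*
2. *Either $\delta=\delta_*$, or $V(s)>V(\delta_*)$ for all $s>\delta_*$.*
3. *The left derivative of $V$ satisfies $V'_-(\delta_*)\le\kappa_*$.*

*Under these conditions, exact recovery holds for every dominant noise with average rate $1-a$ and every classifier family containing $h_*$.*

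*Conversely, suppose that $f$ is differentiable at $1/a$ and one of the conditions fails. Then exact recovery fails for some such noise and family. For CE, (R1) itself fails.*

For the penalty $V(s)=\kappa s$, the recovery region is therefore

$$
(\delta,\kappa)=(\delta_*,0)\qquad\text{or}\qquad \delta\ge\delta_*,\quad 0<\kappa\le\kappa_*. \tag{4}
$$

Theorem 3.1 of [1] is the point $(\delta_*,0)$ in the case of a constant noise rate. Even at that point, we do not need its assumptions that $\mathcal X$ be a complete separable metric space, that $\mathcal L_\theta$ be lower semicontinuous, and that the Legendre transform of $f$ be finite.

### 3.3 The Critical Penalty Strength

**Theorem 3.2.** *Let $a\in(0,1]$ and $K\ge2$.*

1. *For CE and KL, $\kappa_*(a)=1$. Moreover, if $\delta\ge\delta_*$ and $V'_-(\delta_*)>1$, then for every dominant noise with $r>0$, the map $h_*$ fails to minimize (1) among measurable classifiers.*
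2. *For CE and $f_\alpha$,*
$$
\kappa_*(a)=\frac{(\alpha-1)\log2}{1-2^{-(\alpha-1)/\alpha}}\;a^{\alpha-1}.
$$
3. *For CE and general $f$, $\kappa_*(a)>0$ if and only if*
$$
\limsup_{t\downarrow0}\frac{f(0)-f(t)}{t\log(1/t)}<\infty .
$$
4. *For a finite continuous loss, $\kappa_*(a)>0$ if and only if $f'_+(0)>-\infty$.*

In cases 1 and 2, the choice $\delta=\infty$ with $0<\kappa\le\kappa_*(1/K)$ gives exact recovery for all dominant noises at once. Case 3 shows that KL lies on the boundary of the divergences that admit a positive penalty with CE. Case 4 shows that an $\alpha$-divergence admits one with every finite continuous loss, including the squared loss.

### 3.4 Recovery from Finitely Many Samples

Let $P_n$ be the empirical distribution of $n$ independent samples from $P_T$. An $\epsilon$-minimizer is a parameter whose objective is within $\epsilon$ of the infimum. We no longer require that the family contain $h_*$. Instead, the bound involves

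$$
\ell_n:=\inf_\theta E_{P_n(\cdot\mid G)}[\mathcal L_\theta],
$$

the best achievable loss on the correctly labeled samples.

**Theorem 3.3.** *Assume the following.*

1. *$\Gamma\ge\gamma>0$ almost surely.*
2. *The sets $\{\mathcal L_\theta\le s\}$, for $\theta\in\Theta$ and $s\in[0,\infty)$, have VC dimension at most $d$ and satisfy the usual measurability conditions of VC theory.*
3. *$V(s)=\kappa s$, and for some $a_0\in(0,a)$ we have $\delta\ge\delta_*(a_0)$ and $0<\kappa\le\inf_{a'\in[a_0,1]}\kappa_*(a')$.*

*Then, with probability at least $1-\tau-e^{-2n(a-a_0)^2}$, every $\epsilon$-minimizer $\hat\theta$ of $J(\cdot;P_n)$ satisfies*

$$
E_{P_*}\big[\min\{\mathcal L_{\hat\theta}/\kappa,1\}\big]\le C_0\left(\frac{d\log(2n+1)+\log(8/\tau)}{n\gamma^2}+\frac{\epsilon+\ell_n}{\kappa\gamma}\right),
$$

*where $C_0$ depends only on $f$ and $a_0$.*

For CE, the left side is at least $\operatorname{err}(\hat\theta)/\max\{1,\kappa\}$, where

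$$
\operatorname{err}(\theta):=E\big[1-h_\theta(X)_{h_*(X)}\big].
$$

So the theorem controls the confidence as well as the predicted label. It also applies to softmax models, which never output a one-hot vector. If some logit function in the family has strict argmax $h_*$ and can be rescaled, then $\ell_n=0$.

For CE and one-hot binary classifiers, with $\epsilon=\ell_n=0$, inequality (10) of the proof bounds the excess noisy risk by $O(d\log n/(n\gamma))$ at fixed $\tau$. Up to the logarithm, this matches the minimax lower bound of order $d/(n\gamma)$ for $\gamma\ge\sqrt{d/n}$ [12].

**Remark.** The penalty is needed for this rate. Let $X$ be uniform on $[0,1]$, use one-hot threshold classifiers, and let $h_*$ have threshold $1/2$. Flip labels at a constant rate $r\in(0,1/2)$. The threshold $1/2+n^{-1/2}$ agrees with a noisy label with probability $a-(1-2r)n^{-1/2}$. By the central limit theorem, it agrees with at least $an$ training labels with probability bounded away from zero. On that event its objective at $(\delta,\kappa)=(\delta_*,0)$ vanishes, so it is a minimizer with error $n^{-1/2}$.

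### 3.5 Recovery from Minibatches

Algorithm 1 of [1] solves the inner problem anew on each minibatch. With independent batches of size $B$, the corresponding objective is $J_B(\theta):=E[J(\theta;P_B)]$, which differs from $J(\theta;P_T)$. Let $N\sim\mathrm{Bin}(B,a)$ count the clean samples in a batch. For $\delta\ge\log(1/a)$ put

$$
\pi:=\Pr\big(N<\max\{1,Be^{-\delta}\}\big),\qquad I:=\mathrm{KL}\big(\mathrm{Ber}(e^{-\delta})\,\|\,\mathrm{Ber}(a)\big).
$$

**Theorem 3.4.** *Consider KL, CE and $V(s)=\kappa s$, with $r>0$ and $\delta\in[\delta_*,\infty]$.*

1. *Assume that $0<\kappa\le1$, $\Gamma\ge\gamma>0$ a.s., $\pi\le1/2$ and $B\ge12/(a\gamma)$. Then every $\epsilon$-minimizer $\hat\theta$ of $J_B$ satisfies*
$$
\operatorname{err}(\hat\theta)\le\frac4{\kappa\gamma}\Big(\epsilon+\inf_\theta\big\{E_{Q_*}[\mathcal L_\theta]+\pi E_{P_T}[\mathcal L_\theta\mid G^c]\big\}\Big).
$$
*If the family contains the smoothed labels $(1-t)h_*+t/K$, $t\in(0,1)$, then the infimum is at most $(2+\log K+BI)e^{-BI}$.*
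2. *Let $\mathcal X$ be one point, let $K=2$ and $r<1/2$, and allow all predictions. For fixed $\delta$ and any $\kappa\ge0$, every minimizer of $J_B$ has $\operatorname{err}(\hat\theta)\ge e^{-BI-o(B)}$.*

The exponent $I$ is therefore exact. It vanishes at $\delta=\delta_*$ and increases to $\log(1/r)$ as $\delta\to\infty$.

### 3.6 Interpretation of the Hyperparameters

For symmetric noise on CIFAR-10, [1, Appendix D] reports the following settings for KL and CE.

| $r$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| $\delta_*=\log(1/a)$ | 0.223 | 0.511 | 0.916 | 1.609 |
| reported $\delta$ | 0.27 | 0.57 | 1 | 1.62 |
| reported $\kappa$ | 0.05 | 0.05 | 0.05 | 0.07 |

All four lie in the region (4), and none satisfies the hypotheses of [1, Theorem 3.1].

The adaptive variant in [1, Appendix C.3] also optimizes $\delta=-\log(1-r_{\max})$, at cost $Cr_{\max}^2/(1-r_{\max})$ with $C>0$. Eliminating $r_{\max}$ gives (1) with $\delta=\infty$ and $V(s)=\kappa s+2C(\cosh s-1)$. By Theorems 3.1 and 3.2, it guarantees exact recovery if and only if

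$$
\kappa+C\,(1/a-a)\le1 .
$$

## 4 Conclusion

We characterized exact recovery for divergence relaxations under dominant instance-dependent noise. A positive penalty no larger than $\kappa_*$ replaces the single admissible neighborhood size of [1] by a half-line, and it yields fast rates in both the sample size and the batch size.

Our results concern global near-minimizers and say nothing about how gradient descent reaches them. In particular, they do not explain the drop in accuracy at large $\delta$ reported in [1, Appendix F]. The minibatch result is proved only for KL.

## A Proofs

### A.1 Preliminary Lemmas

Conditioning $P$ on an event of probability $a$ gives a distribution with divergence $\delta_*(a)$ from $P$. The function $\delta_*(a)=f(0)+a(f(1/a)-f(0))$ is continuous and strictly decreasing, with $\delta_*(1)=0$. By the strict form of Jensen's inequality,

$$
Q(G)=1\ \Longrightarrow\ D_f(Q\|P_T)\ge\delta_*,\quad\text{with equality only for }Q=Q_*. \tag{5}
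$$

**Lemma A.1.** *We have $0<b_a<\infty$. The function $\Psi_a$ is continuous, convex and nonincreasing, with $\Psi_a(0)=1$ and limit $0$ at infinity. Moreover $\Psi_a(1)<1$ and*

$$
(1-\Psi_a(1))\min\{s,1\}\le1-\Psi_a(s)\le s/(ab_a). \tag{6}
$$

*Inequality (3) holds for every finite $\kappa\in(0,\kappa_*(a)]$.*

*Proof.* The function $F$ is convex, nondecreasing and nonnegative. By strict convexity of $f$, the supremum defining $F(\nu_a)$ is attained only at $w=1/a$. Hence it is finite and exceeds the value $0$ obtained at $w=0$. Since $F$ is also finite at $\nu_{a/2}>\nu_a$, it is continuous on $(-\infty,\nu_a]$.

Let $t\le\min\{0,\nu_a\}$ and $\sigma>0$. Splitting the supremum at $w=\sigma$ gives

$$
F(t)\le\max\Big\{\max_{0\le w\le\sigma}(f(0)-f(w)),\ b_a-(\nu_a-t)\sigma\Big\}.
$$

Letting $t\to-\infty$ and then $\sigma\to0$ shows that $F(t)\to0$. Convexity and monotonicity now give $\Psi_a(1)<1$ and the first inequality of (6). The second follows by taking $w=1/a$ in $F(\nu_a-s)$. Finally, the left side of (3) is continuous and nondecreasing in $\kappa$. ∎

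**Lemma A.2.** *Let $P$ be any distribution, $\ell\ge0$ measurable, $a\in(0,1]$ and $t>0$. Suppose that $D_f(Q\|P)$ and $E_Q[\ell]$ are finite, and put $w=dQ/dP$. With the convention $\infty\cdot0=0$,*

$$
\begin{aligned}
E_Q[\ell]+t\big(D_f(Q\|P)-\delta_*(a)\big)
&=t\Big(ab_a-E_P\big[(\nu_a-\ell/t)w-f(w)+f(0)\big]\Big)\\
&\ge tb_a\big(a-E_P[\Psi_a(\ell/t)]\big).
\end{aligned}\tag{7}
$$

*Proof.* From $b_a=\nu_a/a-f(1/a)+f(0)$ we get $\delta_*(a)=f(0)+\nu_a-ab_a$. Together with $E_P[w]=1$, this gives the identity. Where $\ell<\infty$, the integrand is at most $F(\nu_a-\ell/t)=b_a\Psi_a(\ell/t)$. Where $\ell=\infty$, we have $w=0$ almost surely, so the integrand and $\Psi_a(\ell/t)$ both vanish. ∎

**Lemma A.3.** *Assume dominant noise. Let $\psi\ge0$ be measurable with $\sum_y\psi(x,y)\le1$. Put $U=1_G(1-\psi)$, $W=1_{G^c}\psi$ and $\mu=E_{P_*}[1-\psi]$. Then $E_{P_T}[U]\le\mu$, $E_{P_T}[W]\le\mu$, and*

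$$
a-E_{P_T}[\psi]=E_{P_T}[U-W]\ge E_{P_*}\big[\Gamma\,(1-\psi)\big]. \tag{8}
$$

*Proof.* Fix $x$, and write $p=\eta_{h_*(x)}(x)$ and $v=1-\psi(x,h_*(x))$. The conditional mean of $U$ is $pv$. The conditional mean of $W$ is at most $(p-\Gamma(x))v$, because $\sum_{y\ne h_*(x)}\psi(x,y)\le v$. Integrate over $x$ and use $U-W=1_G-\psi$. ∎

### A.2 Penalized Problem Solution Set

*Proof of Theorem 3.1.* Put $\kappa=V'_-(\delta_*)$. By convexity,

$$
V(s)\ge V(\delta_*)+\kappa(s-\delta_*)\qquad(s\ge0). \tag{9}
$$

**Sufficiency.** By condition 1, $Q_*$ is feasible. It gives the value $V(\delta_*)$ whenever $h_\theta=h_*$ a.s.

*Case $\kappa>0$.* By condition 3, $\psi=\Psi_a(\mathcal L_\theta/\kappa)$ satisfies the hypothesis of Lemma A.3. Combining (9), (7) and (8) gives

$$
J(\theta;P_T)-V(\delta_*)\ge\kappa b_a\,E_{P_*}\big[\Gamma\,(1-\psi)\big]\ge0 .
$$

By dominance and (6), the expectation vanishes only if $\mathcal L_\theta=0$ $P_*$-a.s., that is, only if $h_\theta=h_*$ a.s. This proves (R1).

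If $Q$ attains the infimum for such a $\theta$, then (7) is an equality. On $G$ this means $\nu_aw-f(w)+f(0)=b_a$ a.s., so $w=1/a$ there. This accounts for all the mass of $Q$, so $Q=Q_*$.

*Case $\kappa=0$.* By (9), $J(\theta;P_T)\ge V(\delta_*)$ for all $\theta$. If equality holds, there are feasible $Q_j$ with $E_{Q_j}[\mathcal L_\theta]\to0$ and $V(D_f(Q_j\|P_T))\to V(\delta_*)$. Condition 2 forces $\limsup_jD_f(Q_j\|P_T)\le\delta_*$. Hence (7) gives

$$
E_{P_T}[\Psi_a(\mathcal L_\theta/t)]\ge a\qquad\text{for every }t>0.
$$

As $t\downarrow0$, bounded convergence yields $P_T(\mathcal L_\theta=0)\ge a$. At most one label has zero loss at each $x$, so Lemma A.3 applies to $\psi=1_{\{\mathcal L_\theta=0\}}$. It shows that $\psi=1$ $P_*$-a.s., which proves (R1).

An optimal $Q$ has zero loss, so $Q(G)=1$. By condition 2 its divergence is at most $\delta_*$. Now (5) gives $Q=Q_*$.

**Necessity.** Let $\eta$ be a positive probability vector whose unique largest entry is $\eta_1$. Take $\mathcal X=\{0,1\}$, $h_*\equiv1$ and $P_{\mathcal X}(\{1\})=\sigma$. At $x=1$, draw the label from $\eta$. At $x=0$, give label $1$ probability $(a-\sigma\eta_1)/(1-\sigma)$ and divide the rest evenly. For small $\sigma>0$, this noise is dominant and $P_T(G)=a$. Let the family consist of all classifiers, and let $h^u$ predict label $1$ at $x=0$ and the vector $u$ at $x=1$.

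If condition 1 fails, then $Q_*$ is infeasible and (R2) fails. So assume $\delta\ge\delta_*$. Exact recovery would imply that $J(h_*;P_T)=V(\delta_*)$ and that every other classifier has a larger value.

Suppose condition 2 fails. Then $V$ is constant on some interval $[\delta_*,s]$ with $\delta_*<s\le\delta$. Let $u$ be label $2$, and condition $P_T$ on $\{y=h^u(x)\}$. The resulting distribution has zero loss. Its divergence is $\delta_*(a')$ with $a'=a-\sigma(\eta_1-\eta_2)$, which lies in $[\delta_*,s]$ for small $\sigma$. Hence $J(h^u;P_T)\le V(\delta_*)$ although $h^u\ne h_*$.

Suppose condition 3 fails. Then (3) fails at $\kappa$ for some $u$. We can therefore choose $w_y\ge0$, with $w_y=0$ when $L(u,y)=\infty$, such that

$$
z_y:=(\nu_a-L(u,y)/\kappa)w_y-f(w_y)+f(0)\qquad\text{satisfy}\qquad\sum_yz_y>b_a .
$$

Choose $\eta$ so close to uniform that $\Delta:=\sum_y\eta_yz_y-\eta_1b_a>0$. Let $Q$ have density $w_y$ at $(1,y)$, density

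$$
t_\sigma=\frac{1-\sigma\sum_y\eta_yw_y}{a-\sigma\eta_1}=\frac1a+O(\sigma)
$$

at $(0,1)$, and density $0$ elsewhere. Differentiability of $f$ at $1/a$ gives $\nu_at_\sigma-f(t_\sigma)+f(0)=b_a+o(\sigma)$. Write $D=D_f(Q\|P_T)$ and let $\ell$ be the loss of $h^u$. The identity in (7) becomes

$$
E_Q[\ell]+\kappa(D-\delta_*)=-\kappa\sigma\Delta+o(\sigma).
$$

Since $0\le E_Q[\ell]=O(\sigma)$, we have $0<\delta_*-D=O(\sigma)$ for small $\sigma$. Thus $Q$ is feasible and $V(D)=V(\delta_*)+\kappa(D-\delta_*)+o(\sigma)$. It follows that $J(h^u;P_T)<V(\delta_*)$.

Finally, for CE the classifier $h_*$ has finite loss under $Q$ only if $Q(G)=1$. By (5), $J(h_*;P_T)$ equals $V(\delta_*)$ if $\delta\ge\delta_*$ and is infinite otherwise. The uniform prediction has a finite objective. Hence (R1) fails in all three cases. ∎

### A.3 Computation of the Critical Penalty Strength

*Proof of Theorem 3.2.*

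**Part 1.** For KL, $F(t)=e^{t-1}$, $b_a=1/a$ and $\Psi_a(s)=e^{-s}$. Inequality (3) reads $\sum_yu_y^{1/\kappa}\le1$, which holds for all $u$ exactly when $\kappa\le1$.

For the second claim, let $h$ put mass $1-t$ on $h_*(x)$ and divide $t$ evenly among the other labels. Take $Q=(1-t)Q_*+tP_T(\cdot\mid G^c)$, and let $H$ denote binary entropy. The expected loss is $H(t)+O(t)$ and the divergence is $\delta_*-H(t)+O(t)$. Since $t=o(H(t))$ as $t\downarrow0$, the distribution $Q$ is feasible for small $t$ and has value

$$
V(\delta_*)+\big(1-V'_-(\delta_*)+o(1)\big)H(t)<V(\delta_*)=J(h_*;P_T).
$$

**Part 2.** Put $m=\alpha/(\alpha-1)$ and $c=(1-2^{-1/m})/\log2$. Here $F(t)=((\alpha-1)t_+)^m/\alpha$ and $\nu_a=a^{1-\alpha}/(\alpha-1)$, so $\Psi_a(s)=(1-s/\nu_a)_+^m$. The claimed threshold is $1/(c\nu_a)$. At this value of $\kappa$, the terms of (3) are $g(u_y)$, where

$$
g(v):=(1+c\log v)_+^m,\qquad g(1/2)=1/2 .
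$$

Any larger $\kappa$ violates (3) at $u=(\frac12,\frac12,0,\dots,0)$. It remains to prove $\sum_yg(u_y)\le1$.

We first show that $\operatorname{logit}g(v)$ is a concave function of $\operatorname{logit}v=\log(v/(1-v))$ for $e^{-1/c}<v<1$. Put $s=-\log v$ and $z=-\log(1-cs)$, so that $g(v)=e^{-mz}$. The slope is

$$
S:=\frac{d\operatorname{logit}g(v)}{d\operatorname{logit}v}=mc\,e^z\,\frac{1-e^{-s}}{1-e^{-mz}} .
$$

Let $\varphi(t)=t/(e^t-1)$. Since $ds/dz=s/(e^z-1)$,

$$
z\,\frac{d\log S}{dz}=z+\varphi(s)\varphi(z)-\varphi(mz).
$$

On $[0,\infty)$, the function $\varphi$ is positive and decreases from $\varphi(0)=1$. Also $\varphi'\ge-1/2$, because $\varphi(t)+t/2=(t/2)\coth(t/2)$ is increasing. The inequality $1-e^{-t}\ge t/(1+t)$ gives $c\ge1/(m+\log2)\ge1/(m+1)$. Hence $s=(1-e^{-z})/c\le(m+1)z$, and

$$
\varphi(s)\varphi(z)\ge\varphi(s)-\frac z2\ge\varphi((m+1)z)-\frac z2\ge\varphi(mz)-z .
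$$

So $S$ is nondecreasing in $z$, hence nonincreasing in $v$. This proves the concavity.

At $v=1/2$ both logits vanish, and the slope is $\beta:=m(2^{1/m}-1)/\log2\ge1$. The tangent line there gives

$$
g(v)\le\frac{v^\beta}{v^\beta+(1-v)^\beta}.
$$

This also holds trivially for $v\le e^{-1/c}$ and for $v=1$. Since $\beta\ge1$, we have $(1-u_y)^\beta\ge\sum_{j\ne y}u_j^\beta$. Therefore $g(u_y)\le u_y^\beta/\sum_ju_j^\beta$, and summing over $y$ proves (3).

**Part 3.** Suppose (3) holds for some $\kappa>0$, and apply it to $u=(v,1-v,0,\dots,0)$. By (6), as $v\downarrow0$,

$$
F(\nu_a+\kappa^{-1}\log v)\le b_a\big(1-\Psi_a(-\kappa^{-1}\log(1-v))\big)=O(v).
$$

Taking $w=v$ in the supremum on the left gives $f(0)-f(v)\le\kappa^{-1}v\log(1/v)+O(v)$.

Conversely, if the upper limit is finite, there is $M>0$ with $f(0)-f(w)\le Mw\log(e/w)$ on $(0,1]$. For $t\le f'_+(1)$, the supremum defining $F(t)$ may be restricted to $w\le1$. Hence

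$$
F(t)\le\sup_{w>0}\{tw+Mw\log(e/w)\}=Me^{t/M}.
$$

So $\Psi_a(s)\le e^{-s/(2M)}$ for all large $s$. Together with (6), this gives $c'>0$ such that $\Psi_a(s)\le e^{-c's}$ for all $s\ge0$. Then (3) holds with $\kappa=c'$.

**Part 4.** If $f'_+(0)>-\infty$, then $\Psi_a(s)=0$ for $s\ge s_0:=\nu_a-f'_+(0)>0$. By compactness, $l:=\min\{L(u,y):u_y\le1/2\}>0$. For $\kappa\le l/s_0$, at most one term of (3) is nonzero, so (3) holds. If $f'_+(0)=-\infty$, then $F>0$ everywhere, and (3) fails at a one-hot $u$ for every $\kappa>0$. ∎

### A.4 Finite-Sample Bound

We use the relative deviation inequalities [13, Theorem 5.1] in the following form. Let a class of sets have shatter coefficient at most $(2n+1)^d$ on $2n$ points, and put $\zeta=4(d\log(2n+1)+\log(8/\tau))/n$. Each of the inequalities

$$
P(A)-P_n(A)\le\sqrt{\zeta P(A)},\qquad P_n(A)-P(A)\le\sqrt{\zeta P_n(A)}
$$

holds for all $A$ in the class with probability at least $1-\tau/2$. The second implies $P_n(A)-P(A)\le\zeta+\sqrt{\zeta P(A)}$.

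*Proof of Theorem 3.3.* Let $A$ range over the sublevel sets of the losses. By Sauer's lemma, we may apply the first inequality to the sets $G\setminus A$ and the second to the sets $A\setminus G$. By Hoeffding's inequality, $a_n:=P_n(G)\ge a_0$ except with probability at most $e^{-2n(a-a_0)^2}$. We work on the intersection of these three events.

The distribution $P_n(\cdot\mid G)$ is feasible, so $J(\hat\theta;P_n)\le\kappa\delta_*(a_n)+\ell_n+\epsilon$. Put $\psi=\Psi_{a_n}(\mathcal L_{\hat\theta}/\kappa)$. By assumption 3, Lemma A.3 applies to $\psi$; let $U,W,\mu$ be as there. Applying (7) to $P_n$ and $a_n$ gives

$$
E_{P_n}[U-W]=a_n-E_{P_n}[\psi]\le\xi:=\frac{\epsilon+\ell_n}{\kappa b_{a_n}} .
$$

For $t\in(0,1]$, the set $A_t=\{\psi\ge t\}$ is a sublevel set of $\mathcal L_{\hat\theta}$, and

$$
U=\int_0^11_{G\setminus A_t}\,dt,\qquad W=\int_0^11_{A_t\setminus G}\,dt .
$$

The deviation bounds are uniform over sublevel sets, so the dependence of $\psi$ on the sample is harmless. Integrating them in $t$ and using Jensen's inequality and Lemma A.3, we obtain

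$$
E_{P_T}[U]\le E_{P_n}[U]+\sqrt{\zeta\mu},\qquad E_{P_n}[W]\le E_{P_T}[W]+\zeta+\sqrt{\zeta\mu}.
$$

Let $\mathcal E=a-E_{P_T}[\psi]$. By (8), $\gamma\mu\le\mathcal E$. Hence

$$
\mathcal E\le\xi+\zeta+2\sqrt{\zeta\mathcal E/\gamma}\le\xi+\zeta+\mathcal E/2+2\zeta/\gamma .
$$

Since $\gamma\le1$, this gives

$$
\gamma\mu\le\mathcal E\le2\xi+6\zeta/\gamma . \tag{10}
$$

The functions $F(\nu)$ and $1-F(\nu-1)/F(\nu)$ are continuous on the compact interval $[\nu_1,\nu_{a_0}]$. They are positive there, because $F\ge b_1>0$ on this interval and $F$ is convex with limit $0$ at $-\infty$. So $b_{a_n}$ and $1-\Psi_{a_n}(1)$ are bounded below by a positive constant depending only on $f$ and $a_0$. The theorem follows from (10) and (6). ∎

### A.5 Minibatch Bounds

*Proof of Theorem 3.4.* Put $n_0=\max\{1,\lceil Be^{-\delta}\rceil\}$ and $q_k=\Pr(N=k)$, so that $\pi=\Pr(N<n_0)$. Given $N$, each clean sample has law $Q_*$ and each mislabeled sample has law $P_T(\cdot\mid G^c)$.

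**Part 1.** Let $R=\kappa\sum_{k=n_0}^Bq_k\log(B/k)$. For an upper bound on $J_B$, use $Q=P_B(\cdot\mid G)$ when $N\ge n_0$, and $Q=P_B$ otherwise. Both choices are feasible, and they give

$$
J_B(\theta)\le R+E_{Q_*}[\mathcal L_\theta]+\pi E_{P_T}[\mathcal L_\theta\mid G^c]. \tag{11}
$$

For a lower bound, put $\psi(x,y)=h_\theta(x)_y^{1/\kappa}$ and take $U,W,\mu$ from Lemma A.3. Since $\kappa\le1$, we have $\operatorname{err}(\theta)\le\mu$. When $N\ge n_0$, apply (7) to $P_B$ with $N/B$ in place of $a$:

$$
J(\theta;P_B)\ge\kappa\log\frac BN+\frac\kappa N\sum_{i=1}^B(U-W)(X_i,Y_i).
$$

When $N<n_0$, use $J\ge0$. Take expectations, and use the identity $q_k(B-k)/r=q_{k+1}(k+1)/a$, where $q_{B+1}=0$. This yields

$$
\begin{aligned}
\frac{J_B(\theta)-R}{\kappa}
&\ge\sum_{k=n_0}^Bq_k\left(\frac{E_{P_T}[U]}a-\frac{B-k}k\,\frac{E_{P_T}[W]}r\right)\\
&=\frac1a\left((1-\pi)E_{P_T}[U]-E_{P_T}[W]\sum_{k=n_0}^Bq_{k+1}\Big(1+\frac1k\Big)\right).
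\end{aligned}
$$

We have $1/k\le3/(k+2)$ for $k\ge1$, and $E[1/(N+1)]\le1/(a(B+1))$. So the last sum is at most $1-\pi+3/(aB)$. Lemma A.3 and the assumptions on $\pi$ and $B$ now give

$$
J_B(\theta)-R\ge\frac{\kappa\mu}a\Big((1-\pi)\gamma-\frac3{aB}\Big)\ge\frac{\kappa\gamma}4\operatorname{err}(\theta).
$$

Comparing with (11) proves the first claim.

For the smoothed labels with $t=\pi\in(0,1/2]$, the loss is at most $2\pi$ on $G$ and equals $\log(K/\pi)$ on $G^c$. The infimum is therefore at most $\pi(2+\log(K/\pi))$. This expression is increasing for $\pi\in(0,1]$, and Chernoff's bound gives $\pi\le e^{-BI}$. The second claim follows.

**Part 2.** Let the prediction $\hat u$ minimize $J_B$. Its value is finite, since that of the uniform prediction is. A batch distribution is determined by $N=k$. For each $k$, let $Q_k$ attain the inner infimum at $\hat u$, which is possible by compactness and lower semicontinuity. Put $\bar Q=\sum_kq_kQ_k$. Then

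$$
J_B(u)\le E_{\bar Q}[-\log u_Y]+\text{const}\qquad\text{for all }u,
$$

with equality at $\hat u$. So $\hat u$ minimizes the cross-entropy against $\bar Q$, and hence $\hat u=\bar Q$. If $t_k$ denotes the mass that $Q_k$ puts on the wrong label, then $\operatorname{err}(\hat u)\ge q_kt_k$ for every $k$.

For $\delta=\infty$, take $k=0$. Then $q_0t_0=r^B=e^{-BI}$.

For $\delta<\infty$ and large $B$, take $k=n_0-2\ge1$. Since $k+1<Be^{-\delta}$, we have $\log(B/k)\ge\delta+1/B$. Feasibility of $Q_k$ and the bound $H(t)\le2\sqrt t$ give

$$
\delta\ge(1-t_k)\log\frac Bk-H(t_k)\ge\delta+\frac1B-(2+\log B)\sqrt{t_k}.
$$

Thus $t_k\ge(B(2+\log B))^{-2}$. Since $k/B\to e^{-\delta}$, Stirling's formula gives $q_k=e^{-BI+o(B)}$. Hence $\operatorname{err}(\hat u)\ge e^{-BI-o(B)}$. ∎
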